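# A Short Leave-One-Out Proof of the Generalization Bounds for Zeroth-Order Decentralized SGD with Lipschitz Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order decentralized stochastic gradient descent (ZO-DSGD) trains a model over a changing network using only loss values. For Lipschitz and smooth losses, with suitably small learning rates and perturbations, Hu et al. (2025) bounded the expected generalization error of its consensus model in the convex, strongly convex, and bounded non-convex cases. We give one short, self-contained proof of all three bounds, with the same parameter ranges and constants. The algorithm is compared with a reference run that uses exact directional derivatives and skips one training sample. This removes neighboring datasets, the stability-to-generalization lemma, the case distinctions in the growth recursion, and the conditional recursion for non-convex losses. The same estimate gives the bounds for local models, with a necessary correction to one summation range.

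## Introduction

Zeroth-order methods replace gradients by differences of loss values. In a decentralized system, each client takes such steps on its own data and averages the result with its neighbors. Generalization analysis asks how far the training risk of the output lies from its population risk.

For SGD, the standard analysis is the stability argument of Hardt, Recht, and Singer (2016). It was extended to decentralized SGD by Richards and Rebeschini (2020) and Le Bars et al. (2024), and to zeroth-order SGD by Nikolakakis et al. (2022). Hu et al. (2025) treat both features together. Their main result, Theorems 3–5 of that paper, shows that the consensus model of ZO-DSGD attains the first-order rates.

These analyses run the algorithm on two datasets that differ in one sample. They bound the distance between the runs separately for steps that do and do not draw that sample, and then convert stability into generalization. For non-convex losses, the recursion is also conditioned on the runs agreeing for an initial period. This raises a question: **can a different comparison give all the bounds from a single estimate?**

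It can, because the comparison process need not be a run of the same algorithm. It only has to stay close to the algorithm and be independent of one sample. Our contributions are the following.

- We prove one inequality for Lipschitz and smooth losses under the perturbation bound of Hu et al. (Lemma 1). Its proof does not distinguish convex from non-convex losses and quotes no stability result.
- We deduce the three consensus theorems, with their original learning rates and constants, by bounding one scalar sum. The mixing matrices need only be row stochastic.
- We obtain the local bounds by changing one weight vector in the same inequality. In the strongly convex local bound, we show that the sum must include the initial steps.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. With dimension $d$ and $K$ random directions per step, put $\Gamma=\sqrt{(K+d-1)/K}$.

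## Preliminaries

### Distributed Learning with Heterogeneous Data

Client $i\in[m]$ holds a sample $S_i=\{Z_i^1,\dots,Z_i^n\}$ from its own distribution $D_i$. All $mn$ points are independent. For a loss $f$, integrable under each $D_i$, define
$$F_i(x)=\mathbb E_{Z\sim D_i}f(x;Z),\qquad F_{S_i}(x)=\frac1n\sum_{j=1}^n f(x;Z_i^j).$$
The global risks are $F=\frac1m\sum_iF_i$ and $F_S=\frac1m\sum_iF_{S_i}$.

### Decentralized Learning with Zeroth-order Oracles

Let $\Omega\subseteq\mathbb R^d$ be closed and convex with nonempty interior. Let $\Pi$ be the Euclidean projection onto $\Omega$, or onto any nonempty closed convex subset of it. The unconstrained algorithm has $\Omega=\mathbb R^d$ and $\Pi=\mathrm{id}$.

> **Algorithm 1: ZO-DSGD.** Start from fixed points $x_l^0\in\Omega$. For $t=0,\dots,T-1$, each client $l\in[m]$ does the following.
>
> 1. Draw $J_l^t\in[n]$ and $v_1,\dots,v_K\in\sqrt d\,\mathbb S^{d-1}$, uniformly and independently of everything else. Put $z_l^t=Z_l^{J_l^t}$.
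> 2. Compute $\displaystyle g_l^t=\frac1K\sum_{k=1}^K\frac{f(x_l^t+\epsilon v_k;z_l^t)-f(x_l^t;z_l^t)}{\epsilon}\,v_k$.
> 3. Update $x_l^{t+1/2}=\Pi(x_l^t-\eta_tg_l^t)$, where $\eta_t\ge0$.
> 4. Average $x_l^{t+1}=\sum_a W^t_{la}\,x_a^{t+1/2}$.

The consensus model is $\frac1m\sum_lx_l^T$.

### Assumptions and Definitions

The following assumptions are in force throughout.

**Assumption 1 (Lipschitz continuity).** Every $f(\cdot;z)$ is $L$-Lipschitz on $\Omega$.

**Assumption 2 (Smoothness).** Every $\nabla f(\cdot;z)$ is $\beta$-Lipschitz on the set of points within distance $\epsilon\sqrt d$ of $\Omega$.

**Assumption 3 (Mixing).** Every $W^t$ has nonnegative entries and unit row sums.

**Assumption 4 (Perturbation).** $0<\epsilon\le L\Gamma/(\beta mnd^{3/2})$.

**Remark 1.** These are the hypotheses of Hu et al., without their condition on column sums. We make explicit two conventions that the projected algorithm needs: the domain has an interior, and the loss is smooth where it is queried. Random matrices $W^t$ are drawn independently of the data, indices and directions, and we condition on them. Bounds that do not involve them then hold unconditionally.

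**Definition 1 (Outputs and weights).** For a probability row vector $\pi$, let $A_\pi=\sum_l\pi_lx_l^T$ and
$$\mathrm{gen}_i(\pi)=\big|\mathbb E[F_i(A_\pi)-F_{S_i}(A_\pi)]\big|,\qquad \mathrm{gen}(\pi)=\big|\mathbb E[F(A_\pi)-F_S(A_\pi)]\big|.$$
Write $W^{T-1:t}=W^{T-1}\cdots W^t$, which is the identity when $t=T$. Each $\pi^t=\pi W^{T-1:t}$ is again a probability vector.

**Definition 2 (Growth factors).** Let $\sigma$ be such that every $f(\cdot;z)-\frac\sigma2\|\cdot\|^2$ is convex on $\Omega$. We take $\sigma=0$ for convex losses, $\sigma=\mu$ for $\mu$-strongly convex losses, and $\sigma=-\beta$ in general. Put
$$\alpha_t=\max_{\sigma\le\lambda\le\beta}\sqrt{1-2\eta_t\lambda+\Gamma^2\eta_t^2\lambda^2},\qquad P_t=\prod_{u=t+1}^{T-1}\alpha_u .$$

## Generalization Error for Consensus Model

We first describe the comparison and then state its consequences. All proofs are given in full in the Appendix.

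### Stability Analysis

Fix a sample $Z_i^j$ and a starting time $s$. Let $\chi_l^t$ be the indicator that $l=i$ and $J_i^t=j$. Let $M_l^t=\frac1K\sum_kv_kv_k^\top$ be formed from the directions of client $l$ at step $t$. The *reference run* starts from $y_l^s=x_l^s$, averages with the same matrices as Algorithm 1, and uses the local update
$$y_l^{t+1/2}=\Pi\big(y_l^t-\eta_t(1-\chi_l^t)\,M_l^t\,\nabla f(y_l^t;z_l^t)\big). \tag{1}$$
It replaces difference quotients by directional derivatives, and it never uses $Z_i^j$. When $s=0$, that sample is therefore a fresh test point for it.

**Lemma 1 (Leave-One-Out Comparison).** *Let $s=0$, or let $s\in\{0,\dots,T\}$ be arbitrary if $f$ takes values in $[0,1]$. For every $\pi$ and $i$,*
$$\mathrm{gen}_i(\pi)\le\frac sn+\frac{2L^2\Gamma}{n}\sum_{t=s}^{T-1}\Big(\pi_i^t+\frac1{2m}\Big)\eta_tP_t. \tag{2}$$
*Consequently,*
$$\mathrm{gen}(\pi)\le\frac sn+\frac{3L^2\Gamma}{mn}\sum_{t=s}^{T-1}\eta_tP_t. \tag{3}$$

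**Remark 2.** Both changes in (1) matter. Skipping the sample gives independence directly and lets one identity describe every step. Using derivatives leaves one Taylor remainder instead of two. With finite differences in (1), the same argument would give the constant 4 instead of 3.

### Generalization Error Bounds for Consensus Model

The next three theorems hold for every $\pi$. For $\pi=(\frac1m,\dots,\frac1m)$ they are Theorems 3, 4 and 5 of Hu et al. (2025).

**Theorem 2 (Convex Case).** *Under Assumptions 1–4, if every $f(\cdot;z)$ is convex and $\eta_t\le\frac{2K}{\beta(K+d-1)}$, then*
$$\mathrm{gen}(\pi)\le\frac{3L^2\Gamma}{mn}\sum_{t=0}^{T-1}\eta_t .$$

**Theorem 3 (Strongly Convex Case).** *Under Assumptions 1–4, if every $f(\cdot;z)$ is $\mu$-strongly convex on $\Omega$ and $\eta_t\le\frac{K}{\beta(K+d-1)}$, then*
$$\mathrm{gen}(\pi)\le\frac{6L^2\Gamma}{\mu mn}.$$

**Remark 3.** The projected update displayed by Hu et al. contains $\nabla f$ in place of its estimator. We treat the zeroth-order update. The proof also covers the exact gradient, by taking $M_l^t=I$ and a zero remainder and using $\Gamma\ge1$.

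**Theorem 4 (Non-convex Case).** *Under Assumptions 1–4, if $f$ takes values in $[0,1]$ and $\eta_t\le\frac{C}{(t+1)\Gamma}$ for some $C>0$, then*
$$\mathrm{gen}(\pi)\le\Big(1+\frac1{\beta C}\Big)(3L^2C)^{\frac1{\beta C+1}}\frac{T^{\frac{\beta C}{\beta C+1}}}{m^{\frac1{\beta C+1}}\,n}.$$

**Remark 4.** Under the same hypotheses, Lemma 1 also gives, with $q=\beta C$,
$$\mathrm{gen}(\pi)\le\Big(1+\frac\Gamma q\Big)\Big(\frac{3e^{q^2/2}L^2C}{m}\Big)^{\frac{\Gamma}{q+\Gamma}}\frac{T^{\frac q{q+\Gamma}}}{n}. \tag{4}$$
The exponent of $T$ is smaller than in Theorem 4 whenever $d>1$, although the constant may be larger.

## Generalization Error for Local Models

The model of client $i$ is $A_\pi$ for the unit vector $\pi=e_i$. Then $\pi_i^t=W_{ii}^{T-1:t}$, so (2) already records the effect of the topology. Write $\omega_t=W_{ii}^{T-1:t}+\frac1{2m}$.

**Theorem 5 (Local Models).** *Let Assumptions 1–4 hold.*

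*(a) Under the hypotheses of Theorem 2,*
$$\mathrm{gen}_i(e_i)\le\frac{2L^2\Gamma}n\sum_{t=0}^{T-1}\eta_t\omega_t.$$

*(b) Under the hypotheses of Theorem 3, if $\eta_t=\frac2{\mu t}$ for all $t\ge t_0=2\beta\Gamma^2/\mu$, then*
$$\mathrm{gen}_i(e_i)\le\frac{6L^2\Gamma}{\mu nT}\sum_{t=0}^{T-1}\omega_t.$$

*(c) Under the hypotheses of Theorem 4, for every $s\in\{0,\dots,T\}$,*
$$\mathrm{gen}_i(e_i)\le\frac sn+\frac{2CL^2T^{\beta C}}n\sum_{t=s}^{T-1}\frac{\omega_t}{(t+1)^{\beta C+1}}.$$

**Remark 5.** Parts (a) and (c) are Theorems 6 and 10 of Hu et al., with $\frac1{2m}$ in place of $\frac1m$. Part (b) agrees with their Table 1. Their Theorem 8 starts the sum at $t_0$, and the Appendix gives a counterexample to that version.

## Related Work

The closest work is Hu et al. (2025). The bounds reproved here are theirs, as is the observation that a zeroth-order step with $\eta_t\le2/(\beta\Gamma^2)$ on a convex loss is nonexpansive in expectation, up to a remainder. Their proceedings text states its lemmas and describes its route without printing proofs. Table 1 compares our argument with that route, whose steps are written out for related algorithms by Hardt, Recht, and Singer (2016), Nikolakakis et al. (2022), and Le Bars et al. (2024).

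| Step | Replace-one route | This proof |
|---|---|---|
| Passing to generalization | Independent copy of a sample, neighboring dataset, stability lemma | The skipped sample is a test point |
| One update | Two sampling cases, three curvature cases | One identity and one scalar quadratic |
| Taylor remainders | One for each run | One in total |
| Non-convex losses | Recursion conditioned on early agreement | The same recursion, started at time $s$ |

*Table 1: The two routes to Theorems 2–4.*

The separate ingredients have earlier sources. Stability under removal of a sample goes back at least to Bousquet and Elisseeff (2002), and Schliserman and Koren (2022) use leave-one-out stability for gradient methods. The Taylor expansion and second moment of the estimator are standard (Duchi et al. 2015; Nikolakakis et al. 2022). Mean-square estimates for random directions also appear in the stability analysis of coordinate descent (Wang, Wu, and Lei 2021). The averaged Hessian is classical (Polyak 1987). Paying $s/n$ for the first $s$ steps is due to Hardt, Recht, and Singer (2016). Tracking products of mixing matrices and averaging over clients follows Richards and Rebeschini (2020) and Le Bars et al. (2024). Our contribution is the reference run (1), which joins these ingredients in one estimate without loss in the constants.

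More recent work addresses different statements. Zeng and Lei (2026) study centralized biased gradient methods on convex smooth problems, including zeroth-order SGD with learning rates of order $1/\sqrt T$. Zeng, Lei, and Ying (2026) extend that framework to minimax problems. Wang et al. (2026) give high-probability bounds for first-order decentralized SGD.

## Conclusion and Limitations

One comparison with a linearized leave-one-out run proves the three consensus bounds for ZO-DSGD and their local counterparts. Like the original results, these bounds hold in expectation and require Lipschitz smooth losses, small perturbations and restricted learning rates. The non-convex bounds also require a bounded loss. We do not address optimization error or data-dependent topologies.

## Appendix: Proofs

### Proof of Lemma 1

**Step 1: the skipped sample is a test point.** Fix $i,j$ and put
$$h(x)=F_i(x)-f(x;Z_i^j),\qquad B=\sum_l\pi_ly_l^T,\qquad \delta_t=\sum_l\pi_l^t\,\mathbb E\|x_l^t-y_l^t\|.$$
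Condition on all randomness except $Z_i^j$. If client $i$ does not draw $j$ before time $s$, then $B$ does not depend on $Z_i^j$, so $h(B)$ has conditional mean zero. The other event has probability at most $s/n$, and $|h|\le1$ when $s>0$. Thus $|\mathbb Eh(B)|\le s/n$. Since $h$ is $2L$-Lipschitz,
$$|\mathbb Eh(A_\pi)|\le\frac sn+2L\,\delta_T. \tag{5}$$

**Step 2: one update.** Consider client $l$ at step $t\ge s$, and drop these indices. Let $\mathbb E_v$ average over its current directions only, so that $x$, $y$, $\chi$ and $f=f(\cdot;z)$ are fixed. We use three elementary facts.

- Since $\mathbb E\,v_kv_k^\top=I$ and $\|v_k\|^2=d$, we have $\mathbb E_vM=I$ and $\mathbb E_vM^2=\frac{Kd+K(K-1)}{K^2}I=\Gamma^2I$.
- Each difference quotient is within $\beta\epsilon d/2$ of $\langle\nabla f(x),v_k\rangle$. Hence $g=M\nabla f(x)+r$ with $\|r\|\le\beta\epsilon d^{3/2}/2\le L\Gamma/(2mn)$.
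- We have $\nabla f(x)-\nabla f(y)=H(x-y)$ for a symmetric $H$ with spectrum in $[\sigma,\beta]$. If $f$ is $C^2$, take the average Hessian on the segment $[y,x]$. In general, for interior $x,y$, mollify $f$, which preserves both curvature bounds near the segment, and take a subsequential limit of these bounded matrices. A second such limit covers boundary points.

With $w=x-y$, the difference of the two updates before projection is
$$(x-\eta g)-\big(y-\eta(1-\chi)M\nabla f(y)\big)=(w-\eta MHw)-\eta\chi M\nabla f(y)-\eta r .$$
The first two terms on the right are controlled by
$$\mathbb E_v\|w-\eta MHw\|^2=w^\top(I-2\eta H+\Gamma^2\eta^2H^2)w\le\alpha^2\|w\|^2,\qquad \mathbb E_v\|M\nabla f(y)\|^2\le\Gamma^2L^2 .$$
Since $\Pi$ is 1-Lipschitz, the triangle and Jensen inequalities give
$$\mathbb E_v\|x_l^{t+1/2}-y_l^{t+1/2}\|\le\alpha_t\|x_l^t-y_l^t\|+\eta_tL\Gamma\Big(\chi_l^t+\frac1{2mn}\Big). \tag{6}$$

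**Step 3: summation.** We have $\pi^{t+1}W^t=\pi^t$ and $\sum_l\pi_l^t\,\mathbb E\chi_l^t=\pi_i^t/n$. By the triangle inequality and (6),
$$\delta_{t+1}\le\sum_l\pi_l^t\,\mathbb E\|x_l^{t+1/2}-y_l^{t+1/2}\|\le\alpha_t\delta_t+\frac{\eta_tL\Gamma}n\Big(\pi_i^t+\frac1{2m}\Big).$$
Iterate from $\delta_s=0$, substitute into (5), and average over $j$ to obtain (2). Averaging (2) over $i$ gives (3), because $\sum_i\pi_i^t=1$. ∎

### Proof of Theorem 2

For $\lambda\in[0,\beta]$ we have $0\le\Gamma^2\eta_t\lambda\le2$, so $\alpha_t\le1$. Apply (3) with $s=0$. ∎

### Proof of Theorem 3

For $\lambda\in[\mu,\beta]$ we have $\Gamma^2\eta_t\lambda\le1$, so $\alpha_t\le\sqrt{1-\eta_t\mu}\le1-\eta_t\mu/2$. Therefore
$$\sum_{t=0}^{T-1}\eta_tP_t\le\frac2\mu\sum_{t=0}^{T-1}(1-\alpha_t)P_t=\frac2\mu\sum_{t=0}^{T-1}(P_t-P_{t-1})\le\frac2\mu .$$
Apply (3) with $s=0$. ∎

### Proof of Theorem 4

Put $q=\beta C$. Since $\Gamma\ge1$, we have $\alpha_u\le1+\Gamma\eta_u\beta\le e^{q/(u+1)}$, and hence
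$$P_t\le\Big(\frac T{t+1}\Big)^{q}. \tag{7}$$
Define $\tau$ by $\tau^{1+q}=3L^2CT^q/m$, and take $s=\min(\lfloor\tau\rfloor,T)$ in (3). Then
$$n\cdot\mathrm{gen}(\pi)\le\sum_{k=1}^T\min\Big\{1,\Big(\frac\tau k\Big)^{1+q}\Big\}\le\int_0^\infty\min\Big\{1,\Big(\frac\tau u\Big)^{1+q}\Big\}\,du=\Big(1+\frac1q\Big)\tau ,$$
which is the stated bound. ∎

### Proof of Remark 4

Definition 2 gives $\alpha_u^2\le1+\frac{2q}{\Gamma(u+1)}+\frac{q^2}{(u+1)^2}$. As $\sum_{k\ge2}k^{-2}<1$, it follows that $P_t\le e^{q^2/2}\big(T/(t+1)\big)^{q/\Gamma}$. Repeat the preceding integral estimate with exponent $1+q/\Gamma$ and $\tau^{1+q/\Gamma}=3e^{q^2/2}L^2CT^{q/\Gamma}/m$ to obtain (4). ∎

### Proof of Theorem 5

Use (2) with $\pi=e_i$. Part (a) follows from $P_t\le1$, and part (c) follows from (7).

For (b), it suffices to show $\eta_tP_t\le3/(\mu T)$. All $\alpha_u\le1$, and all $\eta_t\le2/(\mu t_0)\le1/\mu$, which settles $T\le2$. For $u\ge\max(t,1)$ we claim
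$$\eta_t\alpha_{t+1}\cdots\alpha_u\le\frac2{\mu u}.$$
This is immediate if $u=t$ or $u\le t_0$. Otherwise it follows by induction, since $\alpha_u\le1-\eta_u\mu/2=(u-1)/u$. For $T\ge3$, take $u=T-1$ and use $2/(T-1)\le3/T$. ∎

### The Counterexample in Remark 5

Take $d=K=m=n=1$, $\Omega=[-1,1]$, $x^0=0$, and $f(x;z)=(x-z)^2/2$ with $z$ uniform on $\{\pm1\}$. The constants $L=2$, $\mu=1$, $\beta=50$ and $\epsilon=1/25$ are admissible and give $t_0=100$. Let $T=101$ and $\eta_t=1/50$ for $0\le t\le100$.

Before projection, the update is $x^{t+1}=0.98\,x^t+0.02\,(z-\epsilon v^t/2)$ with independent uniform signs $v^t$. Thus $|x^t|\le1.02(1-0.98^{101})<1$, and the projection is never active. The generalization error is
$$\mathbb E[z\,x^T]=1-0.98^{101}>0.86 .$$
The bound with the sum starting at $t_0$ is $\frac{6L^2\Gamma}{\mu nT}\sum_{t=t_0}^{T-1}\big(W_{11}^{T-1:t}+1\big)=48/101<0.48$, so it fails.
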